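\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mT}{^\mathrm{T}}
\newcommand{\xr}{x_\mathrm{r}}
\newcommand{\dxr}{\dot{x}_\mathrm{r}}
\newcommand{\un}{u_\mathrm{n}}
\newcommand{\Mn}{M_\mathrm{n}}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{\LARGE\bf An Area Law for the Delay Margins of\\ Safety-Critical Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how much input delay a controller can tolerate while keeping a nonlinear system within a distance $\epsilon$ of a nonlinear reference model, when it knows neither the delay nor the magnitude $w$ of a matched, time-varying uncertainty. Specifically, let $T(w)$ be the delay tolerated at magnitude $w$. Every deterministic causal state feedback whose input is bounded by $Kw$, $K>1$, is shown to satisfy $\int_{w_0}^\infty T(w)\dd w\le(\kappa+o(1))\epsilon/\bar d$ as $w_0\to\infty$. Here $\kappa>1$ solves $\kappa-\ln\kappa=1+\ln K$, and $\bar d$ is a norm of the input matrix. Tuning can therefore only redistribute a fixed area. Given zero initial error and an exponentially stabilizing nominal law, a new adaptive architecture comes arbitrarily close to this constant, even under time-varying delays and an unknown diagonal loss of control effectiveness. For suitably monotone $T$, necessary and sufficient integral tests are also derived for unrestricted inputs with time-varying delays, and for uncertainties of unknown rate with constant delays, known effectiveness, and a large enough proportional limit on the input rate.
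\end{abstract}

\section{Introduction}
An adaptive controller in a safety-critical system can be mistuned in two ways. If it adapts too slowly, a large uncertainty drives the state out of the safe set. If it adapts too quickly, a small delay in the loop does the same. A design that needs no tuning has to avoid both failures without being told the size of the uncertainty or of the delay.

Barrier-type feedback removes the first failure. Arabi, Garg, and Panagou \cite{AGP}, extending the set-theoretic architecture of \cite{AGYN}, keep an uncertain nonlinear system within a prescribed distance of a nonlinear reference model for every adaptation rate. Funnel control \cite{IRS,BIR,Lanza} and prescribed performance control \cite{BR} give related guarantees. These guarantees concern loops without delay, and they rely on an effective gain that grows with the uncertainty.

Delays have mostly been studied for particular controllers. In particular, \cite{CH,MAL} establish delay margins for adaptive laws with known parameter bounds, and \cite{LT} gives feasibility conditions for a bang-bang funnel controller in terms of bounds on the plant and the delays. In \cite{BikR,BBHR}, known delays are used to correct the performance envelope. Limits that hold for whole classes of controllers are known for the delay margin of linear time-invariant feedback \cite{MM} and for other problems of adaptation \cite{XG,Ho,Sal}. Yet, to our knowledge, it has not been determined which combinations of uncertainty and delay one controller can handle safely.

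Our contribution is a sharp answer for large uncertainties in the system class of \cite{AGP}, with a constant performance bound $\epsilon$ and zero initial error. In the scalar case, a designer who knows either the magnitude $w$ or the delay can tolerate delays of order $\epsilon/w$, a curve of infinite area. We show that a controller that knows neither, and whose input is at most $Kw$, has a delay margin curve whose tail has finite area (Theorem~\ref{t1}). As with Bode's sensitivity integral, an optimal design can gain margin in one range only by losing it in another. Under the nominal stabilizability assumption of \cite{AGP}, we then construct an architecture that shows the constant to be exact in the limit of large magnitudes (Theorem~\ref{t2} and Corollary~\ref{c1}). The constant depends on neither the drift nor the reference model.

Two further results show that the obstruction persists in other settings. If the delay may vary with time, then even with unrestricted input no controller has a margin of order $1/(w\ln w)$, and Theorem~\ref{t3} gives the exact threshold when $wT(w)$ is nonincreasing. Theorem~\ref{t4} treats uncertainties that start at zero and have an unknown rate, for constant delays and known control effectiveness. Under a large enough proportional limit on the input rate, a nonincreasing margin is attainable at large rates exactly when it is square integrable.

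Several ingredients have precedents. Lower bounds by indistinguishable plants are standard in adaptive control, see \cite{XG}. The architecture uses a barrier as in \cite{AGP,IRS}, an auxiliary nominal state as in integral sliding mode control \cite{US}, and a correction for inputs still in transit as in \cite{Smith,BikR,BBHR}. Its new feature is that the correction uses a delay inferred from a guaranteed lower estimate of the magnitude. The switching in Theorem~\ref{t4} follows the idea of \cite{MD}.

\section{Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm of a vector, $[y]_+\triangleq\max\{y,0\}$, and $D^\dagger\triangleq(D\mT D)^{-1}D\mT$. The function $\mathrm{sat}$ clips each component of a vector to $[-1,1]$. The Lebesgue measure of $I\subset\IR$ is $|I|$. All signals are Borel measurable.

For $K>1$, let $\kappa(K)$ be the unique solution $\kappa>1$ of
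\begin{equation}
\kappa-\ln\kappa=1+\ln K. \label{kappa}
\end{equation}
This function is continuous and increasing, and it grows like $\ln K$. For example, $\kappa(2)\approx2.68$ and $\kappa(10)\approx4.89$. Applying $\ln y\ge1-1/y$ to $y=\rho/(K\kappa)$ and using $\ln(K\kappa)=\kappa-1$ gives
\begin{equation}
[1-K/\rho]_+\le\frac{\ln\rho}{\kappa(K)},\qquad\rho\ge1. \label{logineq}
\end{equation}

The following lemma limits the time for which a rising signal can stay ahead of a delayed copy of itself.

\begin{lem}\label{l1}
Let $w_0>0$, and let $T:[w_0,\infty)\to[0,\infty)$ be continuous and nonincreasing. Let $\ell$ be continuous and nondecreasing on $(-\infty,t_1]$, with $\ell(t)=w_0$ for $t\le0$. Define
\begin{equation}
\ell^-(t)\triangleq\ell\big(t-T(\ell(t))\big) \label{lminus}
\end{equation}
and $I_y\triangleq\{t\in[0,t_1]:\ell^-(t)<y\le\ell(t)\}$ for $y>w_0$. Then $|I_y|\le T(y)$ and
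\begin{equation}
\int_0^{t_1}(\ell-\ell^-)\dd t\le\int_{w_0}^{\ell(t_1)}T(y)\dd y. \label{lay1}
\end{equation}
If $wT(w)$ is nonincreasing, then also $\int_{I_y}\ell\dd t\le yT(y)$ and, for every $K>1$,
\begin{equation}
\int_0^{t_1}[\ell-K\ell^-]_+\dd t\le\frac1{\kappa(K)}\int_{w_0}^{\ell(t_1)}T(y)\dd y. \label{lay2}
\end{equation}
\end{lem}

\begin{pf}
The set $I_y$ is empty if $y>\ell(t_1)$. Otherwise, let $t_y$ be the first time at which $\ell=y$. Every $t\in I_y$ satisfies
\[
0\le t-t_y<T(\ell(t))\le T(y).
\]
Hence $|I_y|\le T(y)$, and integration over $y$ gives \eqref{lay1}.

If $wT(w)$ is nonincreasing, every $t\in I_y$ also satisfies $\int_{t_y}^t\ell\le\ell(t)T(\ell(t))\le yT(y)$. Letting $t$ tend to $\sup I_y$ gives $\int_{I_y}\ell\le yT(y)$. By \eqref{logineq} and Tonelli's theorem, $\kappa(K)$ times the left side of \eqref{lay2} is at most
\[
\int_0^{t_1}\ell\ln\frac{\ell}{\ell^-}\dd t=\int_{w_0}^{\ell(t_1)}\frac1y\int_{I_y}\ell\dd t\dd y,
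\]
which proves \eqref{lay2}.
\end{pf}

\section{Problem Formulation}
Consider the uncertain system with input delay
\begin{equation}
\begin{aligned}
\dot x(t)&=F(x(t))+D\big(\Lambda v(t)+\delta(t)\big),\\
v(t)&=u(t-\tau(t)),
\end{aligned}\label{sys}
\end{equation}
where $x\in\IR^n$ is the measured state and $u\in\IR^m$ is the commanded input, with $u(t)=0$ for $t<0$. The map $F$ and the matrix $D$ are known. The control effectiveness $\Lambda$, the uncertainty $\delta$, and the delay $\tau\ge0$ are unknown, and the delivered input $v$ is not measured. We call $(\Lambda,\delta,\tau)$ a \emph{plant}.

The desired behavior is given by the reference model
\begin{equation}
\dxr(t)=F_\mathrm{r}(\xr(t),c(t)),\qquad\xr(0)=x(0),
\end{equation}
with command $c$. Let $e\triangleq x-\xr$. Safety means $\|e(t)\|<\epsilon$ for all $t\ge0$, where $\epsilon>0$ is, for instance, the distance of the reference trajectory from the unsafe set.

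\begin{assump}\label{a1}
$F$ is locally Lipschitz, $D$ has full column rank, and $\xr$, $\dxr$, and $\delta$ are bounded. In addition, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ with $0<\lambda_i\le1$.
\end{assump}

Assumption~\ref{a1} is in force throughout. We set
\begin{align*}
\bar d&\triangleq\max\{\|Dq\|:\|q\|_\infty\le1\},\\
M&\triangleq\sup\{\|F(\xr(t)+z)-\dxr(t)\|:t\ge0,\ \|z\|\le\epsilon\}.
\end{align*}
The next assumption is that of \cite{AGP}, with the regularity of the nominal law made explicit. It is needed only to construct controllers.

\begin{assump}\label{a2}
On $t\ge0$, $\|z\|\le\epsilon$, there are a nominal law $\un(t,z)$, uniformly Lipschitz in $z$ and with $\|\un\|_\infty\le\Mn$, a $C^1$ function $V$, and constants $k_0,k_1,k_2>0$ such that $k_1\|z\|^2\le V(z)\le k_2\|z\|^2$ and
\[
\nabla V\mT(z)\big(F(\xr+z)-\dxr+D\un(t,z)\big)\le-k_0\|z\|^2.
\]
\end{assump}

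Fix a floor $w_0>0$ below which magnitudes are not distinguished. For $w\ge w_0$, a plant has \emph{load at most $w$} if
\begin{equation}
\max\{|\delta_i(t)|,w_0\}\le\lambda_iw\quad\text{for all $i$ and $t$}. \label{load}
\end{equation}
Every plant has a finite load. For $\Lambda=I$, \eqref{load} simply says that $\|\delta(t)\|_\infty\le w$.

A \emph{controller} is any deterministic map $(t,x|_{[0,t]})\mapsto u(t)$. It may have unlimited memory, be discontinuous, and use the entire reference trajectory. Like a barrier law, it may be undefined on some histories. A \emph{solution} is a pair $(x,u)$, with $x$ locally absolutely continuous and $u$ locally bounded, that obeys \eqref{sys} almost everywhere and the controller everywhere. A closed loop is \emph{safe} if it has a solution, every solution on an interval $[0,t_1]$ extends to $[0,\infty)$, and all solutions satisfy $\|e\|<\epsilon$.

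\begin{defin}\label{d1}
A controller \emph{supports} a Borel profile $T:[w_0,\infty)\to[0,\infty)$ with input bound $U(\cdot)$ if the following holds for every $w\ge w_0$. For every plant with load at most $w$ and constant delay $\tau\le T(w)$, the closed loop is safe and $\|u(t)\|_\infty\le U(w)$ for all $t$. It \emph{robustly supports} $T$ if the same holds for all time-varying delays $\tau(t)\le T(w)$.
\end{defin}

The bound $U(w)=Kw$ asks the controller to use at most $K$ times the input needed to cancel the load.

\begin{rem}
The uncertainty $W_\mathrm{p}\mT(t)\sigma_\mathrm{p}(x)$ of \cite{AGP}, with bounded weights and continuous basis functions, is bounded while $\|e\|\le\epsilon$. The architecture of Section~\ref{arch} therefore applies to it, and it needs no projection set.
\end{rem}

\begin{rem}\label{oracle}
For $\dot x=v+\delta$ with $\xr=0$ and $|\delta|\le w$, no controller tolerates a delay of $\epsilon/w$. A tuned controller comes within a constant factor of this. Indeed, let $\tau\le\bar\tau$, $u=-kx$, $k=1/(3\bar\tau)$, and let $X$ be the maximum of $|x|$ on $[0,t_1]$. Then $|v+kx|\le(kX+w)/3$, so $kX\le w+(kX+w)/3$. Hence $|u|\le2w$ and $|x|\le6\bar\tau w$. Knowing either $w$ or $\bar\tau$ thus gives safety whenever $w\bar\tau\le\epsilon/7$.
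\end{rem}

\section{The Area Law}
In this section, we bound the profiles that any controller can support. The reason for the bound is that a plant with a large load and a short delay can imitate a plant with a smaller load and a longer delay. The controller must keep its input small during the imitation, so the errors incurred at different scales add up.

\begin{lem}\label{l2}
Let a controller support $T$ with input bound $U$. Let $w_1,\dots,w_N\ge w_0$ have $\tau_j\triangleq T(w_j)>0$, and let $0\le a_1\le\dots\le a_N$ satisfy
\begin{equation}
a_1\le w_1,\qquad a_j+U(w_{j-1})\le w_j\quad(j\ge2). \label{chain}
\end{equation}
Then some plant with $\Lambda=I$, load at most $w_N$, and delay $\tau_N$ has a solution with
\begin{equation}
\sup_t\|e(t)\|\ge\sum_{j=1}^N(\bar da_j-M)\tau_j. \label{sum}
\end{equation}
The input bound is needed only for plants with $\Lambda=I$.
\end{lem}

\begin{pf}
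Choose $q$ with $\|q\|_\infty=1$ and $\|Dq\|=\bar d$. Let $t_0=0$, $t_j=t_{j-1}+\tau_j$, and $a(t)=a_j$ on $[t_{j-1},t_j)$. We show by induction that there is $\delta^j$, bounded by $w_j$, such that the plant $(I,\delta^j,\tau_j)$ has a solution with
\begin{equation}
\dot x=F(x)+Dq\,a(t)\quad\text{a.e. on }[0,t_j]. \label{script}
\end{equation}
For $j=1$, take $\delta^1=a_1q$, since $v=0$ on $[0,\tau_1)$.

For $j\ge2$, let $(x,u)$ be the solution of step $j-1$, restricted to $[0,t_{j-1}]$. It satisfies $\|u\|_\infty\le U(w_{j-1})$. Define
\begin{equation}
\delta^j(t)=q\,a(t)-u(t-\tau_j),\qquad0\le t<t_j, \label{hide}
\end{equation}
and $\delta^j=0$ afterwards. This uses only values of $u$ before $t_{j-1}$, and $\|\delta^j\|_\infty\le w_j$ by \eqref{chain}. On $[0,t_{j-1}]$, the same pair $(x,u)$ is a solution for the new plant. By safety it extends, and \eqref{hide} forces \eqref{script} up to $t_j$.

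Finally, \eqref{script} and $\|e\|<\epsilon$ show that the component of $\dot e$ along the unit vector $Dq/\bar d$ is at least $\bar da(t)-M$. Integration over $[0,t_N]$ gives \eqref{sum}.
\end{pf}

For the first main result, let $E(w)$ be the supremum of $\|e(t)\|$ over all times, all $w'\in[w_0,w)$, and all solutions for plants with load at most $w'$ and constant delay at most $T(w')$.

\begin{theo}\label{t1}
Let $K>1$, $\kappa=\kappa(K)$, and $w_0>\kappa M/((\kappa-1)\bar d)$. If a controller supports $T$ with input bound $Kw$, then for every $w\in(w_0,\infty]$,
\begin{equation}
\Big(\frac{\bar d}{\kappa}-\frac{M}{(\kappa-1)w_0}\Big)\int_{w_0}^wT(y)\dd y\le E(w)\le\epsilon. \label{area}
\end{equation}
\end{theo}

\begin{pf}
Let $\rho=K\kappa$, so that $\ln\rho=\kappa-1$. For $\theta\in[0,1)$ and $j\ge1$, put $w_j=w_0\rho^{j-1+\theta}$ and $a_j=(1-1/\kappa)w_j$. Then $a_j+Kw_{j-1}=w_j$ for $j\ge2$. Hence \eqref{chain} holds for this sequence and for each of its subsequences. Apply Lemma~\ref{l2} to the finite subsequences with $w_j<w$ and $T(w_j)>0$. Since $M\le Mw_j/w_0$, we obtain
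\[
\Big(\frac{(\kappa-1)\bar d}{\kappa}-\frac M{w_0}\Big)\sum_{j:\,w_j<w}w_jT(w_j)\le E(w).
\]
The integral of the sum over $\theta\in[0,1)$ equals $(\ln\rho)^{-1}\int_{w_0}^wT(y)\dd y$, which gives \eqref{area}.
\end{pf}

If $w_0$ is smaller than required, the same proof applies to the tail of $T$. Thus, for no $p>0$ and no $K$ does a controller support $T(w)=p/w$ with input bound $Kw$. Within this class, no controller matches the tuned margin of Remark~\ref{oracle} up to a constant factor.

\begin{rem}
In \cite{AGP}, the weights have a finite but unknown rate. Suppose that a controller responds to Lipschitz uncertainties with inputs that are locally Lipschitz on $\IR$. In Lemma~\ref{l2}, replace $a$ by a nonnegative Lipschitz minorant that is close to it in $L^1$, and hold $\delta^j$ constant after $t_j$. Every $\delta^j$ is then Lipschitz. For such controllers, \eqref{area} holds even if Definition~\ref{d1} is imposed only for Lipschitz $\delta$.
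\end{rem}

\section{Adaptive Control Architecture with Optimal Delay Margins}\label{arch}
We now design a controller for a given profile $T$. To separate the input channels, we introduce
\begin{equation}
\dot z=F(x)-\dxr+D\un(t,z),\qquad s\triangleq D^\dagger(e-z), \label{z}
\end{equation}
with $z(0)=0$. For any input, \eqref{sys} and \eqref{z} give
\begin{equation}
e=z+Ds,\qquad\dot s=\Lambda v+\delta-\un(t,z),\qquad s(0)=0. \label{s}
\end{equation}
Let the control law be
\begin{equation}
u=\un(t,z)-Q(\ell)\,\mathrm{sat}(2s/b), \label{u}
\end{equation}
where the load estimate $\ell$ and the \emph{allowance} $A$ satisfy
\begin{align}
\ell(t)&=w_0\max\Big\{1,\max_{0\le t'\le t}\frac{b}{2b+A(t')-\|s(t')\|_\infty}\Big\},\label{ell}\\
\dot A&=-\mu A+[\beta\ell-Q(\ell^-)]_+,\qquad A(0)=0.\label{A}
\end{align}
Here $\ell=w_0$ for $t<0$, and $\ell^-$ is given by \eqref{lminus}. The design parameters are $b>0$, $\mu>0$, $\beta>1$, and a positive, nondecreasing, locally Lipschitz function $Q$. The controller is defined while $\|z\|<\epsilon$ and $\|s\|_\infty<2b+A$.

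The allowance moves the barrier in \eqref{ell} outward by the motion that a delay of $T(\ell)$ could explain. As the next lemma shows, the estimate then never exceeds the true load. Consequently, $T(\ell)$ is never less than the true delay.

\begin{lem}\label{l3}
Let Assumption~\ref{a2} hold, and let $T$ be nonincreasing and locally Lipschitz. Suppose that
\begin{equation}
\int_0^{t_1}[\beta\ell-Q(\ell^-)]_+\dd t\le\bar A \label{C0}
\end{equation}
for all $t_1$ and $\ell$ as in Lemma~\ref{l1}. Let $L_F$ be a Lipschitz constant of $F$ on the closed $\epsilon$-neighborhood of the reference trajectory, and set $\alpha\triangleq k_0/k_2$ and
\[
\zeta\triangleq\Big(\frac{\bar dL_F}{k_1}\Big(\frac{\bar A}\mu+\frac{2b}\alpha\Big)\max_{\|z\|\le\epsilon}\|\nabla V(z)\|\Big)^{1/2}.
\]
Suppose also that
\begin{align}
2\Mn+\mu\bar A&<(\beta-1)w_0,\label{C1}\\
(Q(w)+w+2\Mn)T(w)&<b/2\quad(w\ge w_0),\label{C2}\\
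\zeta+\bar d(\bar A+2b)&<\epsilon.\label{C3}
\end{align}
Then \eqref{z}--\eqref{A} robustly supports $T$ with input bound $\Mn+Q(w)$. For load at most $w$ and $\tau(t)\le T(w)$,
\begin{equation}
\ell(t)\le w,\qquad\|e(t)\|\le\zeta+\bar d(A(t)+2b). \label{concl}
\end{equation}
\end{lem}

\begin{pf}
Consider any solution on an interval on which $\|e\|,\|z\|\le\epsilon$. By \eqref{A} and \eqref{C0}, we have $0\le A\le\bar A$ and $\int A\dd t\le\bar A/\mu$.

\emph{Step 1: the estimate does not exceed the load.} Let $g\triangleq\|s\|_\infty-A$ and $g_w\triangleq2b-bw_0/w\in[b,2b)$. By \eqref{ell}, it suffices to show that $g<g_w$. Since $g(0)=0$, suppose that $g$ first reaches $g_w$ at $t^*>0$. Then $\ell\le w$ up to $t^*$ and $\ell(t^*)=w$. Choose $i$ with $|s_i(t^*)|=g_w+A(t^*)\ge b$. The two signs are symmetric, so let $s_i(t^*)>0$.

Extend $s$ by zero to $t<0$. Up to $t^*$, \eqref{s} and \eqref{u} give $|\dot s_i|\le Q(w)+w+2\Mn$. By \eqref{C2}, we have $s_i>b/2$ on $[t-T(w),t]$ for all $t\le t^*$ close to $t^*$. In particular, this interval lies in $(0,\infty)$, and the saturation in channel $i$ equals one on it. Since $\tau(t)\le T(w)\le T(\ell(t))$, monotonicity of $\ell$ and $Q$ gives $v_i(t)\le\Mn-Q(\ell^-(t))$. For almost all such $t$,
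\begin{align*}
\dot s_i&\le\lambda_i\big(w-Q(\ell^-)\big)+2\Mn,\\
\dot A&\ge\lambda_i\big(\beta\ell-Q(\ell^-)\big)-\mu\bar A,
\end{align*}
where the second line uses $[y]_+\ge\lambda_iy$. Subtraction cancels the delayed term:
\[
\dot s_i-\dot A\le\lambda_i(w-\beta\ell(t))+2\Mn+\mu\bar A.
\]
As $t\uparrow t^*$, the right side tends to $-(\beta-1)\lambda_iw+2\Mn+\mu\bar A$, which is negative by \eqref{load} and \eqref{C1}. Thus $s_i-A>g_w$ just before $t^*$, a contradiction.

\emph{Step 2: the error bound.} Step 1 gives $\|s\|_\infty<A+2b$. Equation \eqref{z} is the nominal error system of Assumption~\ref{a2}, perturbed by $F(x)-F(\xr+z)$. This perturbation has norm at most $L_F\bar d\|s\|_\infty$. Hence
\begin{equation}
\dot V(z)\le-\alpha V(z)+\bar dL_F\|\nabla V(z)\|\,\|s\|_\infty. \label{V}
\end{equation}
Integration from $V(z(0))=0$ gives $\|z\|\le\zeta$, and \eqref{concl} follows from \eqref{s}. By \eqref{C3}, neither $\|e\|$ nor $\|z\|$ can reach $\epsilon$.

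\emph{Step 3: existence.} On each finite horizon, the closed loop is a retarded functional differential equation in $(x,z,A)$. Its right side is measurable in time, continuous in the history, and locally bounded, so local solutions exist \cite[Sec.~2.6]{HV}. Steps 1 and 2 bound their derivatives and keep them a positive distance from the boundary of the domain. They therefore extend to $[0,\infty)$.

The controller is also single-valued. Along a locally Lipschitz $x$, \eqref{z} determines $z$, and $\ell$ is locally Lipschitz. Since $T$ and $Q$ are locally Lipschitz, the right sides of \eqref{A} for two solutions $A_1,A_2$ differ on compact intervals by at most a constant times $\max_{[0,t]}|A_1-A_2|$. Gronwall's inequality gives $A_1=A_2$.
\end{pf}

We can now state the second main result.

\begin{theo}\label{t2}
Let Assumption~\ref{a2} hold, and let $K>1$ and $\eta\in(0,1)$. There are $w_*,p_*>0$, depending only on $K$, $\eta$, and the known data, with the following property. Let $w_0\ge w_*$, and let $T$ be locally Lipschitz with $wT(w)$ nonincreasing and at most $p_*$. If
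\begin{equation}
\int_{w_0}^\infty T(w)\dd w\le(1-\eta)\frac{\kappa(K)\epsilon}{\bar d}, \label{budget}
\end{equation}
then a controller \eqref{z}--\eqref{A} robustly supports $T$ with input bound $Kw$. For load at most $w$ and $\tau(t)\le T(w)$,
\begin{equation}
\|e(t)\|\le\eta^2\epsilon+(1+\eta)\frac{\bar d}{\kappa(K)}\int_{w_0}^wT(y)\dd y. \label{curve}
\end{equation}
If only $T$, rather than $wT(w)$, is nonincreasing, the same holds with $\kappa(K)$ replaced by $1$ in \eqref{budget} and \eqref{curve}.
\end{theo}

\begin{pf}
Choose $\beta\in(1,\sqrt K)$ so close to one that $K'\triangleq K/\beta^2$ satisfies $\beta\kappa(K)/\kappa(K')\le1+\eta$. In particular, $\beta\le1+\eta$. Let $Q(\ell)=K\ell/\beta$. The integrand in \eqref{C0} is then $\beta[\ell-K'\ell^-]_+$. By \eqref{lay2}, its integral is at most
\begin{equation}
\frac{1+\eta}{\kappa(K)}\int_{w_0}^{\ell(t_1)}T(y)\dd y. \label{Abound}
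\end{equation}
If only $T$ is nonincreasing, \eqref{lay1} gives the same bound with $1$ in place of $\kappa(K)$. In both cases, \eqref{C0} holds with $\bar A=(1-\eta^2)\epsilon/\bar d$.

Next, choose $\mu$ large and $b$ small so that $\zeta+2\bar db<\eta^2\epsilon$. This gives \eqref{C3}. Choose $w_*$ so that \eqref{C1} holds for $w_0\ge w_*$. Then $2\Mn<(\beta-1)w$ for $w\ge w_0$, and hence
\[
\Mn+Q(w)\le Kw,\qquad Q(w)+w+2\Mn\le2Kw.
\]
Thus \eqref{C2} holds with $p_*=b/(5K)$, and Lemma~\ref{l3} applies. Since $A(t_1)$ is at most \eqref{Abound}, the bound \eqref{curve} follows from \eqref{concl}.
\end{pf}

For large $w_0$ and small $\eta$, the upper bound \eqref{curve} matches the lower bound \eqref{area} at all loads simultaneously.

\begin{cor}\label{c1}
Let Assumption~\ref{a2} hold and $K>1$. Let $\mathcal A(w_0)$ be the supremum of $\int_{w_0}^\infty T$ over all profiles that some controller supports with input bound $Kw$. Then
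\begin{equation}
\lim_{w_0\to\infty}\mathcal A(w_0)=\frac{\kappa(K)\,\epsilon}{\bar d}.
\end{equation}
A nonincreasing, locally Lipschitz profile can be supported with this input bound on some half-line $[w_0,\infty)$ if and only if $\int^\infty T<\infty$. Both statements also hold for robust support.
\end{cor}

\begin{pf}
The upper limit and necessity follow from Theorem~\ref{t1}. For the lower limit, apply Theorem~\ref{t2} to $T(w)=p_*w^{-1}(w_0/w)^a$. Its area is $p_*/a$, so $a>0$ can be chosen to give equality in \eqref{budget}. Then let $\eta\to0$. For sufficiency, note that $wT(w)\le2\int_{w/2}^wT\to0$. The last statement of Theorem~\ref{t2} therefore applies for large $w_0$.
\end{pf}

\section{Unrestricted Inputs and Unknown Rates}
The area grows only logarithmically with $K$. We next remove the input bound altogether. If the delay can vary, this gains little, because an excessive command may be held by the actuator.

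\begin{theo}\label{t3}
Let Assumption~\ref{a2} hold. Let $T$ be positive and locally Lipschitz, with $\varphi(w)\triangleq wT(w)$ nonincreasing. Some controller robustly supports $T$ on some half-line $[w_0,\infty)$, with no restriction on its input, if and only if
\begin{equation}
\int^\infty\frac{T(w)}{\ln(2+1/\varphi(w))}\dd w<\infty. \label{test}
\end{equation}
Necessity does not require Assumption~\ref{a2}.
\end{theo}

\begin{pf}
We first express \eqref{test} as a series. Given $C>0$ and $w_1$ with $\varphi(w_1)\le C/2$, define
\begin{equation}
w_{j+1}=C/T(w_j)\ge2w_j,\qquad\varphi_j=\varphi(w_j). \label{rec}
\end{equation}
Let $J_j$ be the integral of $T/\ln(C/\varphi)$ over $[w_j,w_{j+1}]$, and let $J=\sum_jJ_j$. Then $J<\infty$ is equivalent to \eqref{test}. The function $y/\ln(C/y)$ increases on $(0,C)$, and $\ln(w_{j+1}/w_j)=\ln(C/\varphi_j)$. Hence
\[
\varphi_{j+1}\frac{\ln(C/\varphi_j)}{\ln(C/\varphi_{j+1})}\le J_j\le\varphi_j.
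\]
If $\varphi_{j+1}\ge\varphi_j/2$, the ratio of logarithms is at least $1/2$. So $\varphi_{j+1}\le2J_j+\varphi_j/2$ in every case, and summation gives
\begin{equation}
J\le\sum_{j\ge1}\varphi_j\le4J+2\varphi_1. \label{series}
\end{equation}

\emph{Necessity.} Take a solution for a plant with $\Lambda=I$, load at most $w$, and delay at most $T(w)$, and fix a time $t_1$. Change the plant after $t_1$ by setting $\delta=0$ and, on $(t_1,t_1+T(w)]$, $\tau(t)=t-t_1$. The solution up to $t_1$ extends safely, and $v=u(t_1)$ on this interval. Hence
\[
\|Du(t_1)\|\,T(w)\le2\epsilon+MT(w_0).
\]
Since $D$ is injective, the controller obeys the input bound $U(w)=C/(2T(w))$ on plants with $\Lambda=I$, for some $C\ge2\varphi(w_0)$. Take $w_1\ge\max\{w_0,4M/\bar d\}$, the sequence \eqref{rec}, and $a_j=w_j/2$. Then \eqref{chain} holds, and Lemma~\ref{l2} gives $\sum_j\varphi_j\le4\epsilon/\bar d$. By \eqref{series}, $J<\infty$.

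\emph{Sufficiency.} Let $\beta=2$ and $\bar A=\epsilon/(2\bar d)$, and choose $\mu$ and $b$ to satisfy \eqref{C3}. Let $C=b/12$ and $Q=2C/T$. Condition \eqref{test} forces $\varphi\to0$. By \eqref{series}, we can take $w_1=w_0$ so large that \eqref{C1} holds, $\varphi_1\le C/2$, and $2\sum_j\varphi_j\le\bar A$. The left side of \eqref{C2} is then at most $2C+2\varphi_1\le b/4$.

To verify \eqref{C0}, let $w_j\le\ell(t)<w_{j+1}$. If $\ell^-(t)\ge w_j$, then $Q(\ell^-)\ge2w_{j+1}$ and the integrand vanishes. Otherwise $j\ge2$, $t\in I_{w_j}$, and the integrand is at most $2\ell$. By Lemma~\ref{l1}, the integral is at most $2\sum_j\varphi_j\le\bar A$. Lemma~\ref{l3} completes the proof.
\end{pf}

For example, consider $T(w)=p/(w\ln w\,(\ln\ln w)^a)$ with $p>0$. This profile can be robustly supported at large loads exactly when $a>0$ if the input is unrestricted, and exactly when $a>1$ under the input bound $Kw$.

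We now turn from the magnitude of the uncertainty to its rate. Let $\Lambda=I$. We say that a controller \emph{rate-supports} $T$ on $[L_0,\infty)$ with ratio $K$ if the following holds for every $L\ge L_0$. Whenever $\delta(0)=0$, $\delta$ is $L$-Lipschitz, and the delay is a constant $\tau\le T(L)$, the closed loop is safe and $u$ is $KL$-Lipschitz on $\IR$. Lipschitz constants refer to $\|\cdot\|_\infty$.

\begin{theo}\label{t4}
Let $\Lambda=I$, and let $T$ be positive and nonincreasing. If a controller rate-supports $T$ on a half-line with some ratio $K>1$, then
\begin{equation}
\int^\infty T(L)^2\dd L<\infty. \label{rate}
\end{equation}
Conversely, let \eqref{rate} and Assumption~\ref{a2} hold, with $\un$ Lipschitz in $(t,z)$. Then some controller rate-supports $T$ on a half-line with ratio $K=12000$.
\end{theo}

\begin{pf}
\emph{Necessity.} Let $L_j=(2K)^jL_0$, $a_j=L_j/2$, and $\tau_j=T(L_j)$ for $j\ge1$. Repeat the induction of Lemma~\ref{l2} with $\int_0^ta$ in place of $a(t)$, holding $\delta^j$ constant after $t_j$. Then $\delta^j(0)=0$, and $\delta^j$ has Lipschitz constant at most $a_j+KL_{j-1}=L_j$. Integration gives
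\[
\sum_{j=1}^N\big(\bar dL_j\tau_j^2/4-M\tau_j\big)\le\epsilon\quad\text{for all }N.
\]
Since $M\tau_j\le\bar dL_j\tau_j^2/8+2M^2/(\bar dL_j)$, the series $\sum_jL_j\tau_j^2$ converges. Monotonicity of $T$ gives \eqref{rate}.

\emph{Sufficiency.} We may replace $T$ by $\max\{T,L^{-3/4}\}$, so that $LT(L)\to\infty$. Use \eqref{z} and treat each channel of \eqref{s} separately. Omitting the channel index, $\dot s=u(t-\tau)+f$ with $f=\delta-\un$. While $\|e\|,\|z\|\le\epsilon$, we have $\|\dot z\|\le M+\bar d\Mn$. For large $L_0$, it follows that $|\dot f|\le2L$. Also $|f(0)|\le\Mn$. For $j\ge0$, now let
\begin{gather*}
L_j=200^jL_0,\qquad\theta_j=30\max_{0\le i\le j}20^{i-j}T(L_i),\\
\nu_j=20L_{j+1}\theta_j.
\end{gather*}
Then $\nu_j\ge10\nu_{j-1}$, and $\nu_0\ge10\Mn$ for large $L_0$.

The controller runs in stages, with $u$ continuous and $u(0)=0$. Stage $j$ starts at $t_j$, where $t_0=0$, and applies the proportional-integral law
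\[
\dot u=-2\dot y/\theta_j-y/\theta_j^2,\qquad y\triangleq s-s(t_j).
\]
It ends when $\max\{|\dot y|,|y|/\theta_j\}$ reaches $\nu_j$. This rule is causal because $\dot s$ is continuous and equals the left derivative of $s$. Through stage $j$, we have $|\dot u|\le3\nu_j/\theta_j=12000L_j$.

Let $N$ satisfy $L_N\le L<L_{N+1}$. We claim that stage $N$, if reached, never ends. Write $\theta=\theta_N$ and $\nu=\nu_N$. Since $\tau\le\theta/30$, the signal $r\triangleq u(t-\tau)-u(t)$ satisfies $|r|\le\nu/10$ during this stage. With $\chi\triangleq u+f+y/\theta$,
\[
\dot\chi=-(\chi+r)/\theta+\dot f,\qquad\dot y=-y/\theta+\chi+r.
\]
Here $|\chi(t_N)|=|\dot s(t_N)-r(t_N)|\le\nu/5$ and $\theta|\dot f|\le\nu/10$. It follows in turn that $|\chi|\le\nu/5$, $|y|/\theta\le3\nu/10$, and $|\dot y|\le3\nu/5$. This proves the claim, and hence $|\dot u|\le12000L$.

Finally, $L_j\theta_j^2\le900\sum_{i\le j}2^{i-j}L_iT(L_i)^2$. Thus, with an absolute constant $C$,
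\[
|s|\le\sum_{j\ge0}\theta_j\nu_j=4000\sum_{j\ge0}L_j\theta_j^2\le C\int_{L_0/200}^\infty T(L)^2\dd L.
\]
The right side tends to zero as $L_0\to\infty$. By \eqref{V} and \eqref{s}, $\|z\|$ and $\|e\|$ stay below $\epsilon/2$ for large $L_0$. Each channel has at most $N+1$ stages, and between switches the closed loop is a differential equation with constant delay and locally Lipschitz right side. Solutions are therefore global.
\end{pf}

In particular, the rate margin $L^{-1/2}(\ln L)^{-a}$ is attainable in this sense exactly when $a>1/2$. We have not optimized the ratio $12000$.

\section{Illustrative Numerical Example}
Consider $\dot x=-x+v+\delta$ with $\xr=0$, $\epsilon=1$, and $|\delta|\le w$. The values below are analytical bounds.

We first bound the delay margin of the law in \cite{AGP}. With a constant basis function, $V=x^2$, and zero nominal input, that law is
\[
u=-\hat W,\qquad\dot{\hat W}=\gamma\,\mathrm{Proj}\big(\hat W,B'(x)\big),
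\]
where $B(x)=1/(1-x^2)$ and $\mathrm{Proj}(\hat W,y)\le y$ for $y\ge0$. Take $\hat W(0)=0$, a constant delay $\tau$, and $\delta\equiv w\ge4$. Let $t_1$ be the first time at which $\hat W=w/4$. Up to $t_1+\tau$, we have $\dot x\ge w/2$ as long as $x<1$, so $t_1$ must be finite in a safe loop. Integrating the update law gives
\[
\frac w4\le\frac{2\gamma}{w}B(x(t_1))\le\frac{2\gamma}{w(1-x(t_1))}.
\]
Thus $1-x(t_1)\le8\gamma/w^2$, and safety fails if $\tau\ge16\gamma/w^3$. The same argument shows that the funnel law $u=-\gamma x/(1-x^2)$ fails if $\tau\ge4\gamma/w^2$. No choice of $\gamma$ changes these exponents.

For the proposed architecture, we regard $-x$ as part of the uncertainty, so the load is at most $w+1$. With $F=0$ and $\un=0$, we have $z\equiv0$ and $s=x$. Step 2 of Lemma~\ref{l3} is then unnecessary, and we may take $\mu=0$. Choose
\begin{gather*}
w_0=1,\quad b=0.3,\quad\beta=1.05,\quad Q(\ell)=4\ell,\\
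T(y)=0.025\,y^{-1.02}.
\end{gather*}
Conditions \eqref{C1} and \eqref{C2} hold. The area of $T$ is $1.25$ and $\kappa(4/1.05)>3.62$, so \eqref{lay2} gives $A<0.37$. Hence $|x|<0.97$ and $|u|\le4(w+1)$ for every $w$ and every time-varying delay up to $0.025(w+1)^{-1.02}$.

At $w=10^3$, the proposed controller thus tolerates delays of $2.1\times10^{-5}$. With $\gamma=1$, the margin of the law in \cite{AGP} is at most $1.6\times10^{-8}$, and that of the funnel law is at most $4\times10^{-6}$. Even a controller that knows $w$ cannot exceed $1/(w-1)\approx10^{-3}$.

\section{Conclusion}
In this paper, we quantified the tuning that remains in safety-critical adaptive control when the loop contains an unknown delay. For matched time-varying uncertainties and inputs of at most $K$ times the load, the largest area under the delay margin curve above $w_0$ tends to $\kappa(K)\epsilon/\bar d$ as $w_0\to\infty$, provided a nominal stabilizing law exists. A barrier law with a delay allowance approaches this value. Exact integral tests were also obtained for unrestricted inputs under time-varying delays and for unknown rates under constant delays. The constructions assume exact state measurements. The sharp constant for unknown rates remains open, as does the case of constant unknown weights, which the lower bounds do not cover.

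\end{document}
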